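# The optimal size of terminal-preserving $\mathcal H_2$ reduced models of diffusively coupled second-order networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many nodes are needed to approximate a diffusively coupled second-order network by another such network with the same $p$ terminals. For well-conditioned networks of any size, a clustering with $\exp(O(p\log^2(p/\varepsilon)))$ nodes achieves $\mathcal H_2$ error $\varepsilon$. If a proportional damping law is to be retained and $p\ge16$, this is optimal among all methods for small $\varepsilon$, up to the constant in the exponent. The best worst-case error therefore decays more slowly than every power of the number of nodes, although unstructured models converge exponentially. The same law holds for first-order networks. For lightly damped networks, the lower bound holds whatever damping the reduced network has. In contrast, for well-damped networks whose terminals are not too weakly coupled, a reconstruction with non-proportional damping needs only $O(\log(1/\varepsilon))$ nodes.

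**Keywords:** Second-order networks, diffusive coupling, $\mathcal H_2$ model reduction, clustering, graph reconstruction, lower bounds

## 1. Introduction

Mass-spring-damper structures, power grids and circuits are modeled by large networks with diffusive couplings. A reduced model is most useful when it is again a network with positive elements, attached to its environment at the same nodes. The survey [2] describes many methods that aim at such models. The underlying question is how much accuracy the network structure costs.

One family of methods merges nodes into clusters [3,4,5]. Its error bounds are typically expressed through the chosen partition [6], and it is natural to hope that better weights [7] or a different graph would do far better. A second family first computes an unstructured model and then reconstructs a graph [8]. Yu, Cheng, Scherpen and Xiong [1] carried this out for second-order networks. Their reconstruction relies on proportional damping and retains the damping coefficients.

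That reconstruction is an orthogonal change of coordinates, so the inputs and outputs become signed combinations of all nodes. If such combinations are allowed, even a diagonal modal model counts as a network. Kron reduction [9] and the recent interface-preserving method of Leiter and Zelazo [10] instead keep the actuated and measured nodes. We impose this requirement and ask whether the accuracy of the second family can be combined with the physical meaning of the first. There are three answers.

1. If the damping law is retained, it cannot. The worst-case number of nodes is $\exp(\Theta(p\log^2(1/\varepsilon)))$, and plain clustering attains it (Theorems 1 and 2). The hard examples have *exact* unstructured models of order $O(p\log(1/\varepsilon))$.
2. If the damping is light, no choice of reduced damping avoids this lower bound (Theorem 3).
3. If the damping is bounded below and the terminals satisfy a coupling condition, then giving up proportional damping restores exponential convergence (Theorem 4).

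The lower bounds allow arbitrary topology, weights and conditioning in the reduced network. We know of no earlier superpolynomial bound of this kind. The closest results concern different problems. Aznagulov [11] counts the states of reversible chains with prescribed relaxation modes, with a robust version in terms of generator residuals. Chen [12] gives a polynomial lower bound for static nonlinear networks. Hughes [13] shows that certain exact one-port realizations must be non-minimal.

Several classical ideas are used. Rotations are known to force large nonnegative realizations [14]. Our example is a variant of the lamplighter graphs of [15], and its analysis uses Hutchinson's contraction of measures [16]. The reconstruction combines lossy Foster branches with parallel ladders in the spirit of Fialkow and Gerst [17].

Section 2 formulates the problem, Section 3 contains the results, and Section 4 compares them on one example. Section 5 concludes. The main lower-bound argument is in Appendix A.

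*Notation:* The symbol $\preceq$ is the semidefinite order, and $\ge$ is entrywise. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ may change from line to line. We write $w=(s-1)/(s+1)$.

## 2. Preliminaries & problem formulation

A *grounded Laplacian* is a symmetric matrix with nonpositive off-diagonal entries and nonnegative row sums. A *network* with $n$ nodes and $p$ terminals is a system

$$
\Sigma:\quad M\ddot x+D\dot x+Kx=Fu,\qquad y=F^\top x,\qquad F=\begin{bmatrix}I_p\\0\end{bmatrix},\tag{1}
$$

where $M$ is positive diagonal and $D,K$ are positive definite grounded Laplacians. The damping is *proportional* if

$$
D=\alpha M+\beta K,\qquad \alpha,\beta\ge0,\quad\alpha+\beta>0.\tag{2}
$$

Put $Q(s)=s^2M+sD+K$ and $G(s)=F^\top Q(s)^{-1}F$. With block indices 1 for the terminals and 2 for the interior, the dynamic stiffness is

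$$
\Lambda(s)=G(s)^{-1}=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}.
$$

Two standard facts will be used. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, which is positive within each connected component. Also,

$$
\|G(s)-G_r(s)\|\le\|G-G_r\|_{\mathcal H_2}/\sqrt{2s},\qquad s>0.\tag{3}
$$

Let $\mathcal N_p(\kappa)$ be the class of networks, of any size, with unit terminal masses and

$$
\kappa^{-1}M\preceq D\preceq\kappa M,\qquad \kappa^{-1}M\preceq K\preceq\kappa M .
$$

**Example 1.** Let $p\ge16$, $d=\lfloor(p-6)/10\rfloor$ and $N,J\ge2$. Let $\Omega$ be the set of *tapes* $\theta=(\theta_0,\dots,\theta_{J-1})$, where each $\theta_t\in\mathbb C^d$ has $N$-th roots of unity as entries. The interior nodes are the pairs $(i,\theta)$ with *class* $i\in\{1,\dots,6\}$. Such a node has mass $\mu_i/|\Omega|$, where $\mu_1=\dots=\mu_4=1/12$ and $\mu_5=\mu_6=1/3$. The interior masses sum to one.

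Let $U_1$ multiply the first coordinate of $\mathbb C^d$ by $e^{2\pi\mathrm i/N}$, and let $U_2$ permute the coordinates cyclically. For each *base edge* $(i,j)$ below and each $\theta$, join $(i,\theta)$ to $(j,g_{ij}\theta)$ by a spring of stiffness $a_{ij}/|\Omega|$.

| Type | Base edge | $a_{ij}$ | $g_{ij}$ |
|---|---|---|---|
| cycle | $(i,5)$ and $(6,i)$, $i\le4$ | $1/12$ | identity |
| cycle | $(5,6)$ | $1/3$ | $(g\theta)_t=\theta_{t-1 \bmod J}$ |
| inner | $(1,2),(1,3),(1,4)$ | $1/12$ | identity |
| inner | $(2,3)$ | $1/12$ | $\theta_0\mapsto U_1\theta_0$ |
| inner | $(2,4)$ | $1/12$ | $\theta_0\mapsto U_2\theta_0$ |

Let $\chi_i^\circ$ be the indicator of class $i$. For each $i\le5$ take the $2d$ functions

$$
\chi_i^\circ\,\frac{1+\operatorname{Re}\theta_{0,k}}{4d},\qquad \chi_i^\circ\,\frac{1+\operatorname{Im}\theta_{0,k}}{4d},\qquad k=1,\dots,d,\tag{4}
$$

together with $\chi_i^\circ$ minus their sum. Split $\chi_6^\circ$ into $p-10d-5$ equal parts. This gives nonnegative functions $f_1^\circ,\dots,f_p^\circ$ with sum one.

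Terminal $a$ has unit mass. It is joined to each interior node $v$, of mass $m_v$, by a spring $m_vf_a^\circ(v)$. It is also joined to every other terminal by a spring $1/p$ and to the ground by a unit spring.

Thus $M_{22}^{-1}K_{22}=I+L^\circ$, where $L^\circ$ is the mass-normalized Laplacian of the tabulated springs. Its spectrum lies in $[0,10]$. Moreover,

$$
\tfrac13M\preceq K\preceq12M.\tag{5}
$$

The upper bound follows from $K_{vv}\le6m_v$. For the lower bound, sum $x_v^2\le2(x_v-x_a)^2+2x_a^2$ with weights $m_vf_a^\circ(v)$.

Every $g_{ij}$ is linear in $\theta$. Hence the terminal coordinates and the functions $\chi_i^\circ$, $\chi_i^\circ\operatorname{Re}\theta_{t,k}$, $\chi_i^\circ\operatorname{Im}\theta_{t,k}$ span an invariant subspace of $M^{-1}K$. Under (2), projection onto it gives an exact second-order model of order at most $p+6(2dJ+1)$.

**Problem 1.** Let $r_{\rm any}(\Sigma,\varepsilon)$ be the least number of nodes of a network $\Sigma_r$ with $p$ terminals and $\|G-G_r\|_{\mathcal H_2}\le\varepsilon$. If $\Sigma$ satisfies (2), let $r_{\rm prop}(\Sigma,\varepsilon)$ be the same minimum under the constraint $D_r=\alpha M_r+\beta K_r$. Determine how these numbers grow as $\varepsilon\to0$, uniformly in $n$.

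The reduced network need not belong to $\mathcal N_p(\kappa)$, and its terminal masses are free.

## 3. Main Results

### 3.1 A size-independent error bound for clustering

In this subsection the constants depend only on $\kappa$. We use $\langle x,y\rangle=x^*My$, its norm $\|\cdot\|_2$, and $\|x\|_1=\sum_vm_v|x_v|$. Define

$$
\mathcal P(w)=(1-w)^2M^{-1}Q(s)=(1+w)^2I+(1-w^2)M^{-1}D+(1-w)^2M^{-1}K .
$$

**Lemma 1.** *There is $R>1$ such that, for all $\Sigma\in\mathcal N_p(\kappa)$ and $|w|\le R$, one has $\|\mathcal P(w)x\|_2\le C\|x\|_2$ and $|\langle x,\mathcal P(w)x\rangle|\ge c\|x\|_2^2$.*

*Proof.* The first bound is immediate. For a unit vector, the quadratic form equals $(1+w)^2+(1-w^2)a+(1-w)^2b$ with $a,b\in[\kappa^{-1},\kappa]$. It has no zero in $|w|\le1$, because $s^2+as+b$ is stable. Compactness gives $R$ and $c$. $\square$

In particular, $\|G(\mathrm i\omega)\|\le C/(1+\omega^2)$. Since $(1-w)Q_{12}$ is affine in $w$, the lemma also shows that $Q_{12}Q_{22}^{-1}Q_{21}$ is analytic and bounded by $C$ on $|w|\le R$.

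As in [5], we cluster the rows of a projection basis.

**Algorithm 1.** Given $\Sigma$, an integer $J_0$ and a mesh size $h$:

1. For each terminal $a$, compute the Taylor coefficients $x_{a,0},\dots,x_{a,J_0}$ of $x_a(w)=\mathcal P(w)^{-1}e_a$ at $w=0$.
2. Round all entries towards zero to multiples of $h$.
3. Put interior nodes in one cell if all their rounded entries agree. Keep each terminal as a singleton.
4. With $\Pi$ the characteristic matrix of the partition, return $\Pi^\top M\Pi$, $\Pi^\top D\Pi$ and $\Pi^\top K\Pi$.

The output belongs to $\mathcal N_p(\kappa)$, and it satisfies (2) whenever $\Sigma$ does.

**Theorem 1.** *Let $\Sigma\in\mathcal N_p(\kappa)$ have arbitrary damping, and let $0<\varepsilon\le1/2$. For suitable $J_0$ and $h$, Algorithm 1 gives $\mathcal H_2$ error at most $\varepsilon$ with at most*

$$
\exp\big(Cp\log^2(p/\varepsilon)\big)
$$

*nodes. The error bound also holds for every refinement of the partition.*

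*Proof.* Lemma 1 and Cauchy's estimate give $\|x_{a,j}\|_2\le CR^{-j}$.

The matrix $\mathcal P(0)^{-1}$ is nonnegative with row sums at most one. The matrices $M^{-1}D$ and $M^{-1}K$ have $\infty$-norm at most $2\kappa$. By self-adjointness, the same bounds hold for $\|\cdot\|_1$. The three-term recursion for the Taylor coefficients therefore gives
$$\|x_{a,j}\|_1,\ \|x_{a,j}\|_\infty\le C^{j+1}.$$

Rounding changes each entry by at most $h$, and by at most its modulus. So the squared 2-norm of the rounding error is at most $h\|x_{a,j}\|_1$. The rounded vectors lie in $\operatorname{im}\Pi$, also after refinement. Hence, for $|w|=1$,

$$
\operatorname{dist}(x_a(w),\operatorname{im}\Pi)\le CR^{-J_0}+C^{J_0+1}\sqrt h .\tag{6}
$$

Let $e$ be the Galerkin error for $x_a(w)$. For every $\tilde x\in\operatorname{im}\Pi$,
$$c\|e\|_2^2\le|\langle e,\mathcal Pe\rangle|=|\langle x_a-\tilde x,\mathcal Pe\rangle|.$$
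Thus $\|e\|_2$ is at most $C$ times (6). The entries of column $a$ of $G-G_r$ are $(1-w)^2\langle e_b,e\rangle$, and $(1-w)^2=4/(1+s)^2\in\mathcal H_2$.

It suffices to take $J_0=\lceil C\log(p/\varepsilon)\rceil$ and then $h=(\varepsilon/p)^{C'}$. The number of cells is at most $p+(1+2C^{J_0+1}/h)^{p(J_0+1)}$, which has the stated size. $\square$

### 3.2 Lower bounds for all reduction methods

Write $H(\zeta)=F^\top(\zeta M+K)^{-1}F$. The following proposition is proved in Appendix A.

**Proposition 1.** *There are absolute constants $c,C$ with the following property. Let $p\ge16$ and $0<\delta\le p^{-C}$. In Example 1 take $J=\lceil\log_2(1/\delta)\rceil$ and a suitable $N\le1/\delta$. If the mass and stiffness matrices of an $r$-node network satisfy*

$$
\|H_r(\zeta)-H(\zeta)\|\le\delta^4\qquad\text{for all }\zeta\in[2,1/\delta],
$$

*then $r\ge\exp(cp\log^2(1/\delta))$.*

**Theorem 2.** *Fix $\alpha,\beta$ as in (2). There are $\kappa_0,C_0$, depending only on $\alpha,\beta$, and an absolute $c>0$ such that the following holds. For all $p\ge16$ and $0<\varepsilon\le p^{-C_0}$, some $\Sigma\in\mathcal N_p(\kappa_0)$ satisfying (2) has*

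$$
r_{\rm prop}(\Sigma,\varepsilon)\ge\exp\big(cp\log^2(1/\varepsilon)\big),
$$

*although its transfer function has an exact second-order realization of order $O(p\log(1/\varepsilon))$.*

*Proof.* Take the network of Proposition 1 with $\delta=\varepsilon^{1/40}$ and damping (2). By (5) it lies in $\mathcal N_p(\kappa_0)$. The exact realization was given in Example 1.

Under (2),
$$H(\zeta)=(1+\beta s)G(s),\qquad \zeta=\frac{s^2+\alpha s}{1+\beta s},$$
and the same identity holds for $\Sigma_r$. Each $\zeta\in[2,1/\delta]$ is attained at some $s\in[c',C'/\delta]$, with constants depending on $\alpha,\beta$. By (3), an $\mathcal H_2$ error of at most $\varepsilon$ gives $\|H_r-H\|\le C''\varepsilon/\delta\le\delta^4$ there. Proposition 1 applies. $\square$

Theorems 1 and 2 together determine the optimal rate.

**Corollary 1.** *Fix $p\ge16$, $\alpha,\beta$ and $\kappa\ge\kappa_0$. Let $e(r)$ be the supremum, over $\Sigma\in\mathcal N_p(\kappa)$ satisfying (2), of the best error attainable with at most $r$ nodes and the same damping law. For all large $r$,*

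$$
\exp\Big(-C\sqrt{\tfrac{\log r}{p}}\Big)\le e(r)\le\exp\Big(-c\sqrt{\tfrac{\log r}{p}}\Big),
$$

*where $c,C$ depend only on $\kappa$. In particular, $e(r)$ is not $O(r^{-a})$ for any $a>0$.*

**Remark 1.** Theorems 1 and 2 hold with the same proofs for the $\mathcal H_\infty$ norm. They also hold for first-order networks $M\dot x+Kx=Fu$, $y=F^\top x$. There one takes $\mathcal P=(1+w)I+(1-w)M^{-1}K$ and $\zeta=s$. For these consensus and RC networks there is no damping law to relax.

For light damping, the constraint on $D_r$ can be removed.

**Theorem 3.** *There are absolute constants $c,C$ such that, for $p\ge16$ and $0<\alpha\le\varepsilon\le p^{-C}$, the network of Proposition 1 with $\delta=\varepsilon^{1/40}$ and $D=\alpha M$ satisfies*

$$
r_{\rm any}(\Sigma,\varepsilon)\ge\exp\big(cp\log^2(1/\varepsilon)\big).
$$

*Proof.* Let $\Sigma_r$ have error at most $\varepsilon$. We first show that its dampers are almost unstrained at real $s$. Put
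$$E(s)=D_r^{1/2}Q_r(s)^{-1}F_r,\qquad \Psi(s)=\frac{s}{1+s}E(s).$$
Since $\operatorname{Im}G_r(\mathrm i\omega)=-\omega E^*E$,

$$
\|\Psi(\mathrm i\omega)\|_F^2=\frac{|\omega|}{1+\omega^2}\,\big|\operatorname{tr}\operatorname{Im}G_r(\mathrm i\omega)\big| .
$$

The modal expansion of the original system is $G(s)=\sum_kv_kv_k^\top/(s^2+\alpha s+\lambda_k)$, with $\sum_kv_kv_k^\top=I_p$ and $\lambda_k\le12$. It gives
$$\int_{\mathbb R}|\omega\operatorname{tr}\operatorname{Im}G|\,d\omega=\pi p,\qquad |\operatorname{tr}\operatorname{Im}G|\le\frac{16p\alpha}{|\omega|^3}\quad(|\omega|\ge4).$$
Applying the Cauchy–Schwarz inequality to $G_r-G$, we obtain

$$
\int_{\mathbb R}\|\Psi\|_F^2\,d\omega\le Cp,\qquad\int_{|\omega|\ge4}\|\Psi\|_F^2\,d\omega\le Cp\varepsilon .
$$

The function $\log\|\Psi\|_F^2$ is subharmonic and bounded above in the right half-plane. At real $s\ge1$, the Poisson kernel is at most one and gives $\{|\omega|\ge4\}$ mass at least $1/7$. Jensen's inequality on this set and on its complement yields

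$$
\|E(s)\|^2\le Cp\,\varepsilon^{1/7},\qquad s\ge1 .
$$

Now replace the dampers by springs. Put $S=\delta^{-1/2}$ and $K'=K_r+SD_r$, and let $H'$ be the function $H$ of the pair $(M_r,K')$. For $1\le s\le S$, we have $s^2M_r+K'=Q_r(s)+(S-s)D_r$. The formula $b^\top A^{-1}b=\max_x(2b^\top x-x^\top Ax)$ gives

$$
G_r(s)-S\,E(s)^\top E(s)\preceq H'(s^2)\preceq G_r(s).
$$

Also $\|G(s)-H(s^2)\|\le\alpha$. Together with (3), these bounds give
$$\|H'-H\|\le CpS\varepsilon^{1/7}\le\delta^4\quad\text{on }[2,1/\delta].$$
Since $K'$ is a positive definite grounded Laplacian, Proposition 1 applies. $\square$

### 3.3 Reconstruction with non-proportional damping

Give an edge length 1 if it carries a damper, and length 2 if it carries only a spring. Let $\ell_{ab}$ be the distance between terminals $a\neq b$ along paths whose intermediate nodes are interior.

The Neumann series for $Q_{22}^{-1}$ writes $-\Lambda_{ab}(s)$, for $s\ge0$, as a sum of nonnegative terms indexed by walks. A walk of length $\ell$ contributes a term of order $s^{2-\ell}$ at infinity. Thus $\Lambda_{ab}(s)=O(s^{2-\ell_{ab}})$, and $\Lambda_{ab}=0$ if $\ell_{ab}=\infty$.

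Call $\Sigma$ *$\sigma$-coupled* if each terminal has a grounded spring and a grounded damper of size at least $\sigma$, and if, whenever $\ell_{ab}<\infty$,

$$
\ell_{ab}\le1/\sigma,\qquad-\Lambda_{ab}(s)\ge\sigma(1+s)^{2-\ell_{ab}}\quad(s\ge0).\tag{7}
$$

For (7), it suffices that one shortest path has bounded length and bounded masses, carries a spring on every edge, and has its springs and any dampers bounded below. The rest of the network is unrestricted.

**Theorem 4.** *There is $C=C(p,\kappa,\sigma)$ such that every $\sigma$-coupled $\Sigma\in\mathcal N_p(\kappa)$, with arbitrary damping, satisfies*

$$
r_{\rm any}(\Sigma,\varepsilon)\le C\log(1/\varepsilon),\qquad0<\varepsilon\le1/2 .
$$

The proof corrects a coarse clustering by frequency-dependent connections to the ground, called shunts. Fix radii $1<R_3<R_2<R_1<R$ and put $c_0=(R_2-1)/(6R_2+6)$. A shunt is *admissible* if its dynamic stiffness is a positive multiple of $(1+s)u(w)$, where $u$ is analytic on $|w|\le R_2$, real for real $w$, and satisfies $|u-1|\le c_0$.

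A *branch* is the series connection of a damper, a parallel spring-damper pair, and a mass with a grounded damper. It has two nodes, one of them massless.

**Lemma 2.** *For such a function $u$ and every $k\ge1$, a grounded spring in parallel with $k$ branches approximates $(1+s)u$ on the imaginary axis within $C|1+s|e^{-ck}$.*

*Proof.* Write $(1+s)u=u(-1)+sv(w)$, where
$$v=u+(u-u(-1))\frac{1-w}{1+w}.$$
The constant $u(-1)>0$ is the spring. The function $v$ is analytic, and $|v-1|\le1/2$ on $|w|\le R_2$ by the maximum principle. The Schwarz formula reads

$$
v(w)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{R_3e^{\mathrm i\phi}+w}{R_3e^{\mathrm i\phi}-w}\,\operatorname{Re}v(R_3e^{\mathrm i\phi})\,d\phi .
$$

For $|w|\le1$, the integrand extends to a bounded analytic periodic function of $\phi$ in a fixed strip. For such functions the trapezoidal rule converges geometrically [18]. With nodes $\pm(j-\frac12)\pi/k$, $1\le j\le k$, the error is at most $Ce^{-ck}$.

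Each pair of nodes contributes $1/(a\varsigma+b/\varsigma)$ with $a,b>0$, where

$$
\varsigma=\frac{R_3+w}{R_3-w}=\frac{s+\nu}{\nu s+1},\qquad\nu=\frac{R_3-1}{R_3+1}.
$$

The corresponding term of $sv$ has reciprocal

$$
\frac{(a+b)\nu}{s}+\frac{a(1-\nu^2)}{\nu s+1}+\frac{b(1-\nu^2)}{s^2+\nu s},
$$

which is the compliance of a branch. $\square$

*Proof of Theorem 4.* "Bounded" means bounded in terms of $p,\kappa,\sigma$. A number $\vartheta\in(0,1/4]$ will be fixed in Step 3.

*Step 1: a coarse network.* Apply Theorem 1 with a tolerance $\varepsilon_0$. Refine the partition according to the distances from each terminal through the interior, capping finite distances at $\lceil1/\sigma\rceil$. Along an edge of the clustered network, these labels increase by at most the length of the edge. So no $\ell_{ab}$ decreases, and the clustered dynamic stiffness satisfies $\hat\Lambda_{ab}=O(s^{2-\ell_{ab}})$.

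The difference $\Lambda-\hat\Lambda$ is analytic and bounded on $|w|\le R$. By (3), it is $O(\varepsilon_0)$ for $s\in[1,2]$. By Montel's theorem and the identity theorem, it tends to zero on $|w|\le R_1$ as $\varepsilon_0\to0$, uniformly over the class. Choose $\varepsilon_0$ so that it is at most $c\vartheta$ there, with $c$ small. Then

$$
\Delta=\frac{\Lambda-s^2I}{1+s}+\frac{1-\vartheta}{\vartheta}\,\frac{\Lambda-\hat\Lambda}{1+s}
$$

is analytic on $|w|\le R_1$, with a bound independent of $\vartheta$, and

$$
\Lambda=(1-\vartheta)\hat\Lambda+\vartheta s^2I+\vartheta(1+s)\Delta .\tag{8}
$$

Put $q=s/(1+s)=(1+w)/2$. If $\ell_{ab}=\infty$, then $\Delta_{ab}=0$. Otherwise
$$\Delta_{ab}=-(1-q)^{\ell_{ab}-1}\rho_{ab},$$
where $\rho_{ab}$ is analytic and bounded on $|w|\le R_1$. By (7), the maximum principle and the smallness of $c$, we have $\rho_{ab}\ge\sigma/2$ for $q\in[0,1]$.

*Step 2: ladders.* In this step all stiffnesses are divided by $1+s$. A unit damper, a unit spring and their parallel connection become $q$, $1-q$ and $1$.

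Join $a$ to $b$ by a path with $m\ge1$ massless nodes and edges $b_0,\dots,b_m\in\{q,1-q,1\}$. Let $\tau$ be analytic on $|w|\le R_2$ and real for real $w$, with $|\tau|\le\tau_0$. Put $\pi_1=\gamma/(1+\tau)$ and $\pi_j=\gamma$ for $j>1$. At node $j$ attach the shunt

$$
\pi_j+b_{j-1}^2/\pi_{j-1}-b_{j-1}-b_j ,
$$

omitting the second term for $j=1$.

Fix $\gamma$ large and $\tau_0\le1$ small. Then all these shunts are admissible, and the interior tridiagonal matrix is within $\gamma/2$ of $\gamma I$. Its elimination pivots are the $\pi_j$. The ladder therefore has a bounded analytic terminal matrix, with off-diagonal entry

$$
-\gamma^{-m}(1+\tau)\,b_0b_1\cdots b_m .\tag{9}
$$

Take a Taylor polynomial $\rho_0$ of bounded degree with $|\rho_{ab}-\rho_0|\le\tau_0\sigma/8$ on $|w|\le R_2$. Then

$$
\rho_{ab}=(\rho_0-\sigma/8)+\tfrac\sigma8(1+\tau),\qquad|\tau|\le\tau_0,
$$

and $\rho_0-\sigma/8\ge\sigma/4$ on $q\in[0,1]$.

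The degree-$l$ Bernstein coefficients of $q^i$ are $\binom ji/\binom li$, which differ from $(j/l)^i$ by $O_i(1/l)$. Hence, for a bounded $l$,
$$\rho_0-\sigma/8=\sum_jc_jq^j(1-q)^{l-j}$$
with bounded $c_j\ge0$. So $\Delta_{ab}$ is a sum of boundedly many terms (9) with bounded nonnegative coefficients. Short products are padded with edges equal to $1$.

Let $\Xi$ be the terminal matrix of all these scaled ladders, over all pairs $a<b$. Then $\Delta-\Xi$ is diagonal and analytic on $|w|\le R_2$, with a bound independent of $\vartheta$.

*Step 3: assembly.* Scale the clustered network by $1-\vartheta$, restore unit terminal masses, and attach the ladders scaled by $\vartheta$. At terminal $a$, reduce the grounded spring and damper by $\sigma/2$ each, and attach the shunt

$$
(1+s)\big[\sigma/2+\vartheta(\Delta-\Xi)_{aa}\big].
$$

Fix $\vartheta$ so small that these shunts are admissible. By (8), the result has dynamic stiffness exactly $\Lambda$. It has a bounded number of nodes and shunts.

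Replace each shunt using Lemma 2. On the imaginary axis this changes $\Lambda$ by $O(|1+s|e^{-ck})$, and hence $G$ by $O(|1+s|^{-3}e^{-ck})$. For $k=\lceil C\log(1/\varepsilon)\rceil$, the $\mathcal H_2$ error is at most $\varepsilon/2$, and there are $O(k)$ nodes.

Finally, add a mass, a grounded spring and a grounded damper of size $\mu>0$ at every ladder and branch node. This gives a network in the sense of (1).

As $\mu\to0$, each branch stiffness converges locally uniformly on the imaginary axis. Near $\omega=0$ this follows from passivity, which bounds its modulus by $|\omega|$ times the first damper constant. Thus the transfer function converges locally uniformly. It is also bounded by $4/(\sigma|\omega|)$, since each terminal keeps a grounded damper of size at least $\sigma/4$. The convergence therefore holds in $\mathcal H_2$, and a small $\mu$ completes the proof. $\square$

## 4. Illustrative Example

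Take $p=16$ and the damping coefficients $\alpha=0.97$, $\beta=0.15$ used in [1]. The network in Theorem 2 has $n=16+6N^J$ nodes. This formula and the inequality $n\ge r_{\rm prop}$ give $\log n=\Theta(\log^2(1/\varepsilon))$. Its terminals are joined directly by springs and dampers, so it is $\sigma$-coupled with $\sigma$ independent of $\varepsilon$. For this one family the results give the following sizes.

| Reduced model | Size in terms of $\varepsilon$ | Size in terms of $n$ |
|---|---|---|
| Signed inputs and outputs, same damping law (exact) | $O(\log(1/\varepsilon))$ | $O(\sqrt{\log n})$ |
| Same terminals, same damping law | $\exp(\Theta(\log^2(1/\varepsilon)))$ | at least $n^c$ |
| Same terminals, free damping | $O(\log(1/\varepsilon))$ | $O(\sqrt{\log n})$ |

The middle row has a simple explanation. A wave running through the classes $1\to5\to6\to1$ picks up one tape entry per turn and decays geometrically. The terminals can detect about $\log(1/\varepsilon)$ entries. A linear model stores each entry in a bounded number of coordinates. A network with positive springs must resolve every entry to precision $\varepsilon^c$, and it needs distinct nodes for distinct combinations of entries.

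## 5. Conclusion

With terminals and proportional damping retained, clustering attains the optimal worst-case size up to a constant in the exponent, and no graph reconstruction can approach the accuracy of unstructured reduction. Non-proportional damping removes this obstruction for well-damped networks with coupled terminals, but not for lightly damped ones.

The results are asymptotic, and the constants have not been optimized. Three questions are not settled here: the least number of terminals for which Theorem 2 holds, the optimal rate for networks with equal masses and bounded degrees, and whether Theorem 4 needs the coupling condition.

## Appendix A. Proof of Proposition 1

Call a quantity *negligible* if it is at most $\delta^c$ whenever $\delta\le p^{-C}$, for some absolute $c,C$. Write $\approx$ for equality up to a negligible error. Negligibility survives square roots and multiplication by fixed powers of $p$ and $\log(1/\delta)$. All estimates are uniform in $N$ until $N$ is chosen in Step 4. A superscript $\circ$ refers to the interior of Example 1, with its masses as probability measure.

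**Step 1: a reversible Markov chain.** We construct a set $\mathcal V$ of at most $r$ points, a probability measure $\pi$ on it, functions $f_a\ge0$ with $\sum_af_a=1$, and a self-adjoint operator $L$ on $L^2(\pi)$. The operator has nonpositive off-diagonal entries and $L\mathbf 1=0$, and

$$
\langle f_a,\psi(L)f_b\rangle\approx\langle f_a^\circ,\psi(L^\circ)f_b^\circ\rangle\tag{A.1}
$$

for $\psi(t)=1,t,t^2$ and for $\psi(t)=(\lambda+t)^{-1}$ with $\lambda\in[6,15]$.

For the reduced network, put
$$\hat A=M_{r,22}^{-1/2}K_{r,22}M_{r,22}^{-1/2},\qquad \hat B=-M_{r,22}^{-1/2}K_{r,21}\ge0.$$
Discard the interior components on which $\hat B$ vanishes. On $[2,1/\delta]$ we have $\|H^{-1}\|\le2/\delta$, so the hypothesis gives $\|H_r^{-1}-H^{-1}\|\le\delta$.

For a real unit vector $u$, let $\hat\mu$ be the spectral measure of $\hat A$ at $\hat Bu$. Let $\mu^\circ$ be that of $I+L^\circ$ at $\sum_au_af_a^\circ$. It has mass at most one and support in $[1,11]$. The Schur complement formula shows that, for some $\lambda_0,\lambda_1$,

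$$
\Big|\int\frac{d\hat\mu(t)-d\mu^\circ(t)}{\zeta+t}-\lambda_0-\lambda_1\zeta\Big|\le\delta,\qquad\zeta\in[2,1/\delta].\tag{A.2}
$$

To remove fast modes while keeping the signs, put

$$
\tau=\delta^{1/9},\qquad S=(I+\tau\hat A)^{-1}\ge0,\qquad A=(I-S)/\tau,\qquad B=S^2\hat B.
$$

Then $A\succeq0$ has nonpositive off-diagonal entries, and $B\ge0$. For $\psi(t)=t^k$ with $k\le2$, and for $\psi(t)=(\zeta+t)^{-1}$ with $\zeta\in[5,14]$, the number $u^\top B^\top\psi(A)Bu$ is the $\hat\mu$-integral of

$$
\frac{t^k}{(1+\tau t)^{k+4}}\qquad\text{or}\qquad\frac1{(1+\tau t)^3(\zeta+(1+\tau\zeta)t)},
$$

respectively. Replace the $j$-th factor $1+\tau t$ by $1+\tau(t+j)$. This changes the nonnegative integrand by a factor $1+O(\tau)$.

The new integrand equals $\sum_jc_j/(\zeta_j+t)$. The points $\zeta_j\in[2,1/\delta]$ are at least one apart, so $c_j=O(\tau^{-8})$. The integrand decays like $t^{-4}$, so $\sum c_j=\sum c_j\zeta_j=0$. By (A.2), its integrals against $\hat\mu$ and $\mu^\circ$ differ by $O(\delta\tau^{-8})=O(\tau)$. On $[1,11]$ it equals $\psi+O(\tau)$. Therefore

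$$
(B^\top\psi(A)B)_{ab}\approx\langle f_a^\circ,\psi(I+L^\circ)f_b^\circ\rangle.\tag{A.3}
$$

The vector $\varphi=B\mathbf 1$ is strictly positive. Since $\sum f_a^\circ=1$ and $L^\circ\mathbf 1=0$, (A.3) gives $\|\varphi\|\approx1$ and $\|(A-I)\varphi\|\approx0$. Define, entrywise,

$$
\pi=\varphi^2/\|\varphi\|^2,\qquad f_a=Be_a/\varphi,\qquad W=A\varphi/\varphi,\qquad Lh=A(\varphi h)/\varphi-Wh .
$$

Then $L$ has the required form, $L+W$ is unitarily equivalent to $A$, and $\|W-1\|_{L^2(\pi)}\approx0$.

As $0\le f_a\le1$, we have $(L+W)f_a\approx(L+1)f_a$ in $L^2(\pi)$. With (A.3), this proves (A.1) for the polynomials. For the resolvent, $h=(\lambda+L)^{-1}f_a$ takes values in $[0,1]$, and
$$(\lambda-1+L+W)h=f_a+(W-1)h.$$
Since $L+W\succeq0$, it follows that $h\approx(\lambda-1+L+W)^{-1}f_a$. This completes (A.1).

Let $\chi_i$ be the sum of the $f_a$ belonging to class $i$. For $i\le5$, define $\xi_i:\mathcal V\to\mathbb C^d$ by
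$$\xi_{i,k}=4d(f+\mathrm if')-(1+\mathrm i)\chi_i,$$
where $f,f'$ correspond to the two functions in (4). In the original network, $\xi_i^\circ=\chi_i^\circ\theta_0$. Pointwise,

$$
\chi_i\ge0,\qquad\sum_i\chi_i=1,\qquad|\xi_{i,k}|\le6d\chi_i,\qquad\operatorname{Re}\xi_{i,k}\ge-\chi_i .\tag{A.4}
$$

By (A.1), $\langle\chi_i,1\rangle\approx\mu_i$ and $\langle\chi_i,\chi_j\rangle\approx0$ for $i\neq j$. Let $\pi_i$ be the probability measure proportional to $\chi_i\pi$, and put $\xi=\sum_{i\le5}\xi_i$. By (A.4), $\xi_j\approx0$ in $L^2(\pi_i)$ for $j\neq i$, and $\chi_i\xi_i\approx\xi_i$ in $L^2(\pi)$.

**Step 2: couplings along the base edges.** We construct nonnegative measures $\gamma_{ij}$ on $\mathcal V^2$ whose marginals are negligibly far, in total variation, from $a_{ij}\pi_i$ and $a_{ij}\pi_j$. They also satisfy, for all $h$,

$$
\sum_{\text{base edges}}\int|h(v')-h(v)|^2\,d\gamma_{ij}(v,v')\le\langle h,Lh\rangle .\tag{A.5}
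$$

In the original network the spring weights are such measures, with exact marginals and equality in (A.5).

Extend $a_{ij}$ symmetrically, with zero for non-edges. Then $L^\circ\chi_j^\circ=\sum_lb_{lj}\chi_l^\circ$, with bounded coefficients and $b_{lj}=-a_{lj}/\mu_l$ for $l\neq j$. By (A.1), there is a negligible $e>0$ that bounds every $\|L\chi_j-\sum_lb_{lj}\chi_l\|$ and every $\langle\chi_i,\chi_j\rangle$ with $i\ne j$.

Put $t=\sqrt e$, and let $T=\exp(-tL)$, a reversible Markov matrix. Since $\|L\chi_l\|\le C$,

$$
\|T\chi_j-\chi_j+tL\chi_j\|\le\int_0^t\|(I-\exp(-uL))L\chi_j\|\,du\le t(e+Ct).
$$

Define
$$\gamma_{ij}(v,v')=t^{-1}\pi(v)\chi_i(v)T(v,v')\chi_j(v').$$
Its first marginal has density $t^{-1}\chi_iT\chi_j$. By the preceding estimates, this equals $(a_{ij}/\mu_i)\chi_i+O(t)$ in $L^1(\pi)$. The second marginal is treated by reversibility. The left side of (A.5) is at most

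$$
\frac1{2t}\sum_{v,v'}\pi(v)T(v,v')|h(v')-h(v)|^2=\frac1t\langle h,(I-T)h\rangle\le\langle h,Lh\rangle .
$$

All functions integrated against $\gamma_{ij}$ below are bounded by a fixed power of $p$. Errors in the marginals therefore remain negligible.

**Step 3: the couplings follow the tape dynamics.** A relation holds *under $\gamma_{ij}$* if its error is negligible in $L^2(\gamma_{ij})$.

Let $(i,j)$ be a base edge with $i,j\le5$, and let $U\in\{I,U_1,U_2\}$ be its action on $\theta_0$. We claim that

$$
\xi(v')\approx U\xi(v)\quad\text{under }\gamma_{ij}.\tag{A.6}
$$

Apply (A.5) to $h=U\xi_i+\xi_j$. Every other base edge has an endpoint class outside $\{i,j\}$, on which $h\approx0$. Its term is negligible if it avoids $\{i,j\}$. If it joins $k\in\{i,j\}$ to $l$, its term is $\approx a_{kl}\|\xi_k\|^2/\mu_k$.

By (A.1), these terms and $\langle h,Lh\rangle$ agree with their original values up to negligible errors. In the original network, (A.5) is an equality and the $(i,j)$ term is zero. Hence that term is negligible, which proves (A.6).

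Next let $z\in[1/16,1/8]$, so that $\lambda=(1-z)^2/z\in[6,15]$. Put

$$
\xi_0=\xi_1+\dots+\xi_4,\qquad b=\xi_5-z\xi_0,\qquad h_z=z^{-1}(\lambda+L)^{-1}b .
$$

The matrix $\lambda(\lambda+L)^{-1}$ is Markov, so the entries of $h_z$ are bounded by $8d$. We claim that

$$
h_z(v')\approx\begin{cases}zh_z(v)+\xi(v)&\text{under }\gamma_{i5},\ i\le4,\\ zh_z(v)&\text{on the other cycle edges},\\ h_z(v)&\text{on the inner edges}.\end{cases}\tag{A.7}
$$

For a function $h$, let $\mathcal D(h)$ be the sum of the integrated squared errors in (A.7), with the inner edges weighted by $z$. On the cycle edges use the identity

$$
|h'-zh|^2=z|h'-h|^2+(1-z)|h'|^2-z(1-z)|h|^2 .
$$

Both marginals of the sum of the cycle measures are $\approx\pi$. By (A.6), the terms involving $\xi$ add up to $\approx-2\operatorname{Re}\langle h,b\rangle+\|\xi_0\|^2$. With (A.5), it follows that $\mathcal D(h_z)$ exceeds $\Phi(h_z)$ by at most a negligible amount, where

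$$
\Phi(h)=z\langle h,(\lambda+L)h\rangle-2\operatorname{Re}\langle h,b\rangle+\|\xi_0\|^2 .
$$

In the original network the same calculation gives $\mathcal D^\circ=\Phi^\circ$ exactly. Now $h_z$ minimizes $\Phi$, and by (A.1),

$$
\Phi(h_z)=\|\xi_0\|^2-z^{-1}\langle b,(\lambda+L)^{-1}b\rangle\approx\min\Phi^\circ=\min\mathcal D^\circ .
$$

To bound the last minimum, take

$$
h(6,\theta)=\sum_{t=1}^{J-1}z^{3t-2}\theta_t,\qquad h(i,\theta)=zh(6,\theta)\ \ (i\le4),\qquad h(5,\theta)=z^2h(6,\theta)+\theta_0 .
$$

This function satisfies all the relations exactly, except on $(5,6)$, where the error is $z^{3J-2}\theta_{J-1}$. So $\min\mathcal D^\circ\le d\delta$, and (A.7) follows, uniformly in $z$.

**Step 4: each new entry is independent and uniform.** Let $2\le m\le\log(1/\delta)$. Choose $z_1,\dots,z_m$ so that the numbers $z_l^3$ are equally spaced across $[16^{-3},8^{-3}]$. Put
$$Z=\operatorname{diag}(z_l),\qquad Y=[h_{z_1}\ \cdots\ h_{z_m}]:\mathcal V\to\mathbb C^{d\times m}.$$

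We compare probability laws in the Wasserstein-1 distance $\mathsf W$ for the maximum-entry norm. If $X'(v')\approx X(v)$ under $\gamma_{ij}$, then the laws of $X$ under $\pi_i$ and of $X'$ under $\pi_j$ are negligibly far apart. This follows by testing against 1-Lipschitz functions.

Let $\rho$ be the law of $(Y,\xi)$ under $\pi_1$, and let $\nu$ be the law of $Y$ under $\pi_1$. Apply (A.6) and (A.7) around the triangles $1,2,3$ and $1,2,4$. They show that each of the isometries
$$(Y,\xi)\mapsto(Y,U_1\xi),\qquad (Y,\xi)\mapsto(Y,U_2\xi)$$
moves $\rho$ by at most $\delta^{c_1}$. Here $c_1\in(0,1]$ is absolute, and in particular independent of $N$ and $m$. We now fix

$$
N=\lceil\delta^{-c_1/2}\rceil .
$$

Every diagonal matrix of $N$-th roots of unity is a product of at most $dN$ factors $U_1,U_2$. Every diagonal unitary matrix $\Theta$ is within $O(1/N)$ of such a matrix. So $(Y,\xi)\mapsto(Y,\Theta\xi)$ moves $\rho$ by at most $dN\delta^{c_1}+Cd/N$, which is negligible. The same is true after averaging over an independent uniform $\Theta$.

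By (A.4), the Lipschitz function $(-1-\operatorname{Re}\xi^{(k)})_+$ of the $k$-th coordinate $\xi^{(k)}$ vanishes on the support of $\rho$. If $|\xi^{(k)}|=1+u$ with $u>0$, its average over the phase is at least $u^2/(2\pi(1+u))$. As $|\xi^{(k)}|\le6d$, it follows that
$$\mathbb E(|\xi^{(k)}|-1)_+\approx0.$$
Also $\mathbb E|\xi^{(k)}|^2\approx1$ by (A.1). Together these give $\mathbb E\big|1-|\xi^{(k)}|\big|\approx0$. Hence

$$
\mathsf W(\rho,\ \nu\otimes\mathrm{Unif})\approx0,\tag{A.8}
$$

where $\mathrm{Unif}$ is the uniform law on the $d$-fold product of unit circles.

**Step 5: counting nodes.** Let $\mathcal T\nu$ be the law of $YZ^3+\theta\mathbf 1^\top Z^2$, with independent $Y\sim\nu$ and $\theta\sim\mathrm{Unif}$. Following (A.7) around $1\to5\to6\to1$ and using (A.8) gives $\mathsf W(\nu,\mathcal T\nu)\approx0$.

The map $\mathcal T$ contracts $\mathsf W$ by the factor $8^{-3}$. Its fixed point $\nu_*$ is the law of

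$$
Y_*=\sum_{t\ge0}\theta_t\mathbf 1^\top Z^{3t+2},
$$

with independent uniform $\theta_t$. Thus $\mathsf W(\nu,\nu_*)\le\delta^{c_2}$ for an absolute $c_2>0$, independent of $m$.

The measure $\nu$ has at most $r$ atoms. By Markov's inequality, $r$ balls of radius $2\delta^{c_2}$ carry at least half of $\nu_*$.

Fix one such ball and condition on the $\theta_t$ with $t\ge m$. If $Y_*$ lies in the ball, then for each $k$ the polynomial $\sum_{t<m}\theta_{t,k}x^t$ has prescribed values at the points $z_l^3$, up to $512\,\delta^{c_2}$. The $l$-th Lagrange polynomial for these points has coefficients at most
$$\frac{(Cm)^{m-1}}{(l-1)!\,(m-l)!},$$
and these bounds sum to at most $C^m$, with a larger absolute $C$. So each $\theta_{t,k}$ with $t<m$ must lie in a prescribed disc of radius $C^m\delta^{c_2}$.

Choose $m=\lfloor c_3\log(1/\delta)\rfloor$, with $c_3$ so small that this radius is at most $\delta^{c_2/2}$. A uniform point on the unit circle lies in a given disc of radius $u<1$ with probability at most $u$. The $dm$ phases are independent, so the ball has $\nu_*$-mass at most $\delta^{c_2dm/2}$. Since $d\ge p/25$,

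$$
r\ge\tfrac12\,\delta^{-c_2dm/2}\ge\exp\big(cp\log^2(1/\delta)\big).\qquad\square
$$
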